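# THE CAPACITY OF BASIS PURSUIT IN KRONECKER COMPRESSED SENSING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many randomly located nonzeros basis pursuit can recover from a Kronecker product of many small matrices. The factors are arbitrary, provided that each recovers 1-sparse vectors with a fixed margin. To each factor we attach a capacity $C$, defined by complex interpolation between two explicit norms and additive under Kronecker products. With $I$ factors, recovery undergoes an all-or-nothing transition at sparsity $\exp(\sum_iC(H_i)+o(I))$: the relative $\ell_1$ error tends to zero below this level and to one above it. In contrast, the worst-case recoverable sparsity stays bounded. For Kronecker powers we also determine the threshold for exact recovery, which can be exponentially smaller. The capacity of a factor equals the logarithm of its number of rows exactly when its leverage scores are equal, and it includes Shannon's mutual information as a limiting case. Finally, rescaling the columns of the factor brings basis pursuit to the best exponent that any decoder can attain.

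## 1 INTRODUCTION

In Kronecker compressed sensing (KCS), a sparse vector $x$ is observed through

$$y=\bar Hx,\qquad \bar H=H_I\otimes\cdots\otimes H_1. \tag{1}$$

Each factor $H_i\in\mathbb R^{M_i\times N_i}$ has rank $M_i<N_i$, and we write $\bar M=\prod_iM_i$ and $\bar N=\prod_iN_i$. Basis pursuit (BP) returns any

$$\hat x\in\arg\min\{\|x'\|_1:\bar Hx'=y\}. \tag{2}$$

The hierarchical analysis of Anonymous (n.d.) shows that the sparsity levels of the factors multiply when the support is hierarchically structured. It also notes that, under standard sparsity, no uniform guarantee reaches $\min_iN_i$ nonzeros, however many factors are used. That limit comes from supports concentrated in a single fiber of the signal tensor. It leaves open how many nonzeros at *typical* positions a given product can resolve, and which property of the factors decides this number.

We answer both questions when the number of factors grows and their sizes stay bounded. Our contributions are the following.

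- *Capacity*: Each factor has an effective number of rows $e^{C(H_i)}$. BP recovers almost all of the signal below the product of these numbers and almost none of it above (Theorem 1).
- *Exact Recovery*: For Kronecker powers, the exact recovery threshold is the minimum of a capacity-type term and a term set by the worst-case sparsity level (Theorem 2).
- *Factor Design*: BP attains the exponent of $\bar M$ exactly when the factor has equal leverage scores (Proposition 1). After optimal column scaling, no decoder has a better exponent, even if it is told the support (Theorem 3).

**Related works:** Worst-case guarantees for KCS rest on the coherence, spark or restricted isometry constants of the factors (Jokar & Mehrmann, 2009; Duarte & Baraniuk, 2012; Roth et al., 2020). Under standard sparsity they stay bounded as $I$ grows. Dasarathy et al. (2015) recover well-spread supports using two large random binary factors.

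Sharp typical-case thresholds are known for Gaussian matrices (Donoho & Tanner, 2009). Chen et al. (2026) extend them to matrices with a sufficiently flat row-space projection, when $\bar M/\bar N$ has a positive limit. The general dictionary results of Tropp (2008) and Candès & Plan (2009) require coherence tending to zero. None of these results covers our regime, where $\bar M/\bar N$ vanishes exponentially and the coherence of $\bar H$ is that of its worst factor. To our knowledge, the threshold here was not previously known.

Several ideas in our proofs are borrowed. Typical sets, expurgation and Rényi-type strong converses come from channel coding (Shannon, 1948; Arimoto, 1973). Our rank bound resembles the typical subspace argument of Hausladen et al. (1996). Beigi (2013) uses complex interpolation to study Rényi divergences, and Aubrun & Müller-Hermes (2021) study other asymptotic invariants of tensor powers of normed spaces. Symmetrization is standard in sparse recovery (Rudelson & Vershynin, 2008). The column scaling is that of Barthe (1998) and Forster (2002).

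**Notation and preliminaries:** Logarithms are natural. A generic factor is $H\in\mathbb R^{M\times N}$ with columns $h_a$, and $\operatorname{avg}_a$ is the average over $a\in[N]$. Entries of $x$ are indexed by $n\in\prod_i[N_i]$. We write $\operatorname{dist}$ for Hamming distance and $B(r)$ for the size of a ball of radius $r$.

A *random support of mean size $s$* is a set $S$ containing each index independently with probability $\rho=s/\bar N$. A *random signal* vanishes off $S$. Its entries on $S$ are independent draws from a fixed symmetric law with unit variance and no atom at zero.

We use the null space condition

$$\|v_T\|_1\le(1-\gamma)\|v_{T^c}\|_1\quad\text{for all }v\text{ in the null space}. \tag{3}$$

BP uniquely recovers every vector supported on $T$ if and only if (3) holds for some $\gamma>0$. In that case $\|\hat x-x\|_1\le(4/\gamma)\|x_{T^c}\|_1$ for every $x$ (Foucart & Rauhut, 2013, Theorems 4.4 and 4.14). By the Hahn–Banach theorem, (3) holds if and only if every sign pattern on $T$ extends to a row-space vector bounded by $1-\gamma$ off $T$. Such a vector is called a *certificate*.

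## 2 TEMPLATE VIEW OF KRONECKER MEASUREMENTS

We start with the only assumption placed on the factors.

**Definition 1.** *A factor is $\gamma$-admissible if (3) holds for every singleton $T$. It is admissible if it is $\gamma$-admissible for some $\gamma>0$.*

Thus admissibility means that BP recovers all 1-sparse vectors. Any matrix with unit columns and coherence at most $1-\gamma$ is $\gamma$-admissible.

A *template* of $H$ is a complex $N\times N$ matrix whose rows lie in the complex row space of $H$. It is *peaked* if it is real, has unit diagonal, and has off-diagonal entries of modulus less than one. Stacking certificates shows that $H$ is $\gamma$-admissible exactly when it has a peaked template with off-diagonal moduli at most $1-\gamma$.

Adding the rows of a template indexed by $S$, with the signs of the signal, gives a candidate certificate. The size of one summand and the variance of the sum are governed by

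$$\|K\|_{[0]}=\max_{a,b}|K_{ab}|,\qquad \|K\|_{[1]}=\max_b\big(\operatorname{avg}_a|K_{ab}|^2\big)^{1/2}.$$

For $0<\theta<1$, define the complex interpolation norm

$$\|K\|_{[\theta]}=\inf_F\ \max_{j\in\{0,1\}}\ \sup_{t\in\mathbb R}\|F(j+\mathrm it)\|_{[j]}.$$

Here $F$ ranges over bounded continuous *template-valued* functions on the strip $0\le\operatorname{Re}\zeta\le1$ that are analytic inside it and satisfy $F(\theta)=K$.

**Definition 2 (Capacity).** *For an admissible $H$ and a probability vector $\tau$ on $[N]$, let*

$$C_\theta(H,\tau)=\frac2\theta\log\ \max_{\|K\|_{[\theta]}\le1}\Big|\sum_a\tau_aK_{aa}\Big|,\qquad C(H,\tau)=\lim_{\theta\downarrow0}C_\theta(H,\tau).$$

*We omit $\tau$ when it is uniform and call $C(H)$ the capacity of $H$. We also set $C_*(H)=\inf_\tau C(H,\tau)$.*

This definition involves one factor only. The next lemma explains why it controls products.

**Lemma 1.** *Let $H$ and $H'$ be admissible.*

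*(a) $C_\theta(H,\tau)$ is nondecreasing in $\theta$, and $0<C_*(H)\le C(H)\le C_\theta(H)\le\log N$.*

*(b) Templates of $H$ and $H'$ satisfy $\|K\otimes K'\|_{[\theta]}\le\|K\|_{[\theta]}\|K'\|_{[\theta]}$. Moreover,*

$$C_\theta(H\otimes H',\tau\otimes\tau')=C_\theta(H,\tau)+C_\theta(H',\tau').$$

A certificate may depend on the signal in an arbitrary nonlinear way. Nevertheless, it always produces a small template.

**Lemma 2.** *Let $\chi_n$ be independent and centered, with $\mathbb E\chi_n^2=\rho$ and $\mathbb E|\chi_n|\le\rho$. Let $z$ be any random vector in the row space of $\bar H$ with $\|z\|_\infty\le1$. Then $K_{nm}=\mathbb E[\chi_nz_m]/\rho$ defines a template with $\|K\|_{[\theta]}\le s^{-\theta/2}$.*

In the other direction, optimal templates can be made peaked at negligible cost.

**Lemma 3.** *Given $N_0,\gamma,\varepsilon>0$, there are $\theta,\mu\in(0,1)$ such that every $\gamma$-admissible $H$ with $N\le N_0$ has the following properties.*

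*(a) There are a peaked template $Q$ with off-diagonal moduli at most $\mu$ and numbers $d_a\in[1/2,2]$ such that*

$$\|\operatorname{diag}(d)Q\|_{[\theta]}\le1,\qquad \operatorname{avg}_a\log d_a\ge\tfrac\theta2\big(C_\theta(H)-\varepsilon\big).$$

*(b) There is a peaked template $Q$ of rank $M$ with $\|Q\|_{[\theta]}\le\exp\big(-\tfrac\theta2(C_*(H)-\varepsilon)\big)$.*

## 3 RECOVERY THRESHOLDS OF BASIS PURSUIT

Our main result identifies the capacity as the location of an all-or-nothing transition.

**Theorem 1.** *Fix $N_0,\gamma,\varepsilon>0$. There are $c,A>0$ such that the following holds for all sufficiently large $I$. Let $H_1,\dots,H_I$ be any $\gamma$-admissible factors with $N_i\le N_0$, let $\bar C=\sum_iC(H_i)$, and let $S$ be a random support of mean size $s\in[1,\bar N]$.*

*(i) Suppose $\log s\le\bar C-\varepsilon I$. With probability at least $1-e^{-cI}$, there is $S_0\subset S$ with $|S\setminus S_0|\le e^{-cI}s$ such that*

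$$\|\hat x-x\|_1\le A\|x_{S_0^c}\|_1\quad\text{for every }x\in\mathbb R^{\bar N}. \tag{4}$$

*(ii) Suppose $\log s\ge\bar C+\varepsilon I$. For a random signal, $\mathbb E\|\hat x\|_1\le e^{-cI}s$.*

*Consequently, for random signals with $I,s\to\infty$, the ratio $\|\hat x-x\|_1/\|x\|_1$ tends in probability to $0$ in case (i) and to $1$ in case (ii).*

Part (ii) rests on a bound that holds for every $I$ and every $\theta\in(0,1)$:

$$\mathbb E\|\hat x\|_1\le s\exp\Big(\frac\theta2\Big(\sum_iC_\theta(H_i)-\log s\Big)\Big). \tag{5}$$

For part (i), we split a product of peaked templates into a template of small variance and a template with exponentially small entries. The first piece need not be a Kronecker product. It shows that, near the points of $S$, null vectors approximately obey local linear relations. These relations imply (3) on almost all of $S$.

**Tight frames:** For these factors no splitting is needed, and the Gaussian order of $s\log\bar N$ measurements suffices.

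**Corollary 1.** *Let each $H_i$ have $N_i\le N_0$ unit columns, coherence at most $1-\gamma$, and $H_iH_i^\top=(N_i/M_i)\mathrm{Id}$. Then the conclusion of Theorem 1(i) holds with $A=8/\gamma$ whenever*

$$s\le\frac{\gamma^2\bar M}{576\log(2\bar N)}.$$

*On the same event, BP applied to noisy data $y=\bar Hx+e$ satisfies*

$$\|\hat x-x\|_1\le A\|x_{S_0^c}\|_1+(A+1)\sqrt{\bar M}\,\|e\|_2 .$$

**Exact recovery:** The exceptional set $S\setminus S_0$ cannot in general be removed, because an exponentially large support contains rare configurations. Let $k(H)$ be the least $k$ such that, for some $J\ge1$, BP with $H^{\otimes J}$ fails to recover some $k$-sparse vector uniquely. For admissible $H$ we have $2\le k(H)<\infty$, since products of peaked templates are peaked and $M<N$.

**Theorem 2.** *Let $H$ be admissible, $\bar H=H^{\otimes I}$, and $s=e^{RI}$ with $0<R<\log N$. Define*

$$R_{\rm ex}=\min\Big\{C_*(H),\ \Big(1-\frac1{k(H)}\Big)\log N\Big\}.$$

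*If $R<R_{\rm ex}$, then with probability tending to one BP uniquely recovers every vector supported on $S$. If $R>R_{\rm ex}$, then with probability tending to one a random signal is not the unique solution of (2).*

The first term accounts for support points whose coordinates have an atypical empirical distribution. The second accounts for small clusters. It is the only place where the worst-case sparsity level enters.

## 4 CAPACITY ANALYSIS AND FACTOR DESIGN

We next compare the capacity with finite-dimensional quantities. For a probability vector $\pi$ such that $\Sigma_\pi=\sum_b\pi_bh_bh_b^\top$ is invertible, put $\kappa_a=h_a^\top\Sigma_\pi^{-1}h_a$. The leverage scores of $H$ are $\lambda_a=h_a^\top(HH^\top)^{-1}h_a$, and they sum to $M$.

**Proposition 1.** *Let $H$ be admissible.*

*(a) For every such $\pi$, we have $C(H)\le\operatorname{avg}_a\log\kappa_a$.*

*(b) Let $K$ be a template with unit diagonal and $\|K\|_{[0]}\le1$. If $\ell_a>0$ and $\sum_a\ell_a|K_{ab}|^2\le1$ for all $b$, then*

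$$C(H)\ge\operatorname{avg}_a\log(N\ell_a),\qquad C_*(H)\ge\min_a\log(N\ell_a).$$

*(c) If $\pi$ minimizes the bound in (a) and $|h_a^\top\Sigma_\pi^{-1}h_b|\le\kappa_a$ for all $a,b$, then that bound is an equality.*

*(d) We have $C(H)\le\operatorname{avg}_a\log(N\lambda_a)\le\log M$. Moreover, $C(H)=\log M$ if and only if all $\lambda_a$ are equal, and then $C_*(H)=\log M$ as well.*

Unequal leverage scores therefore cost BP a fixed power of $\bar M$ on $H^{\otimes I}$. The next theorem shows that column scaling removes every avoidable loss. Let $\mathcal P(H)$ be the convex hull of the indicator vectors of the column bases of $H$, and set

$$C_{\max}(H)=\max_{\ell\in\mathcal P(H)}\operatorname{avg}_a\log(N\ell_a).$$

**Theorem 3.** *Suppose that any two columns of $H$ are linearly independent.*

*(i) The supremum of $C(HD)$, over positive diagonal $D$ with $HD$ admissible, equals $C_{\max}(H)$. If any $M$ columns are independent, it is attained and equals $\log M$.*

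*(ii) Let $\bar H=(HD)^{\otimes I}$ for any positive diagonal $D$, and let $s=e^{RI}$ with $C_{\max}(H)<R\le\log N$. For a random signal with Gaussian amplitudes, every estimator $\tilde x(y,S)$ satisfies*

$$\mathbb E\|\tilde x-x\|_2^2\ge(1-o(1))\,\mathbb E\|x\|_2^2.$$

## 5 WORKED EXAMPLES

Thresholds in this section are given up to factors $e^{o(I)}$.

**The smallest factor:** The matrix

$$H_\alpha=\begin{pmatrix}1&0&\alpha\\0&1&\alpha\end{pmatrix}$$

is admissible for $\alpha>1/2$. At $\alpha=1$ its leverage scores are equal and $k=2$. Its powers recover only one nonzero in the worst case. On random supports they recover $3^{I/2}$ nonzeros exactly and $2^I$ nonzeros with vanishing relative error.

Every other admissible $\alpha$ has capacity below $\log2$. This includes the usual normalization to unit columns, $\alpha=1/\sqrt2$. For $1/2<\alpha\le\sqrt{3/8}$, apply Proposition 1(a) and (b) with $\pi=(\frac12,\frac12,0)$, $K_{ab}=h_a^\top h_b/\|h_a\|_2^2$ and $\ell=\frac13(2,2,4\alpha^2)$. The two bounds agree and give $C(H_\alpha)=\frac13\log(16\alpha^2)$.

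**Two orthonormal bases:** Let $H$ join the identity and a normalized Hadamard matrix of order 256. Its leverage scores are equal. All its powers have coherence $1/16$, so the classical coherence bound gives $k\ge9$ (Foucart & Rauhut, 2013, Chapter 5). Since $512^{8/9}=256$, both thresholds equal the number of measurements, $256^I$.

**Noisy channels:** Let $W\in\mathbb R^{M\times N}$ be column-stochastic, with the identity as its first $M$ columns. Assume that its remaining columns are distinct, are not coordinate vectors, and are the vertices of their own convex hull. Let $W_\eta$ be obtained by multiplying those columns by $1+\eta$.

**Proposition 2.** *For small $\eta>0$, the matrix $W_\eta$ is admissible. With $q_j=\operatorname{avg}_aW_{ja}$,*

$$\lim_{\eta\downarrow0}C(W_\eta)=\mathcal I(W):=\operatorname{avg}_a\sum_jW_{ja}\log\frac{W_{ja}}{q_j}.$$

This is Shannon's mutual information of the channel $W$ under a uniform input. The same family shows that the best bound in Proposition 1(a) can be strict (Appendix F). Hence the interpolation formula does not reduce to that Euclidean expression.

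## 6 CONCLUSION

On random supports, the sparsity that BP recovers from a long Kronecker product is governed by an additive invariant of its factors. This gives sharp exponents for approximate and exact recovery, and a design rule: equalize the leverage scores of each factor when possible.

The thresholds are asymptotic in $I$ and are not sharp statements about two or three large factors. We treat measurement noise only for tight frames. We also have no single-factor formula for the integer $k(H)$ in Theorem 2.

## REFERENCES

Anonymous. Hierarchical multi-stage recovery framework for Kronecker compressed sensing. Manuscript under review, n.d.

S. Arimoto. On the converse to the coding theorem for discrete memoryless channels. *IEEE Trans. Inf. Theory*, 19, 1973.

G. Aubrun and A. Müller-Hermes. Asymptotic tensor powers of Banach spaces. arXiv preprint, 2021.

F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*, 134, 1998.

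S. Beigi. Sandwiched Rényi divergence satisfies data processing inequality. *J. Math. Phys.*, 54, 2013.

J. Bergh and J. Löfström. *Interpolation Spaces: An Introduction*. Springer, 1976.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

E. J. Candès and Y. Plan. Near-ideal model selection by $\ell_1$ minimization. *Ann. Statist.*, 37, 2009.

Z. Chen, Y. Zhang, Y. Ji, Z. Dong, and W. Liu. A projection criterion for Gaussian phase transitions in basis pursuit. arXiv:2612.44452, 2026.

G. Dasarathy, P. Shah, B. N. Bhaskar, and R. Nowak. Sketching sparse matrices, covariances, and graphs via tensor products. *IEEE Trans. Inf. Theory*, 61, 2015.

D. L. Donoho and J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.*, 22, 2009.

M. F. Duarte and R. G. Baraniuk. Kronecker compressive sensing. *IEEE Trans. Image Process.*, 21, 2012.

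J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 65, 2002.

S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

P. Hausladen, R. Jozsa, B. Schumacher, M. Westmoreland, and W. K. Wootters. Classical information capacity of a quantum channel. *Phys. Rev. A*, 54, 1996.

S. Jokar and V. Mehrmann. Sparse solutions to underdetermined Kronecker product systems. *Linear Algebra Appl.*, 431, 2009.

I. Roth, M. Kliesch, A. Flinth, G. Wunder, and J. Eisert. Reliable recovery of hierarchically sparse signals for Gaussian and Kronecker product measurements. *IEEE Trans. Signal Process.*, 68, 2020.

M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 61, 2008.

C. E. Shannon. A mathematical theory of communication. *Bell Syst. Tech. J.*, 27, 1948.

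J. A. Tropp. On the conditioning of random subdictionaries. *Appl. Comput. Harmon. Anal.*, 25, 2008.

## A PROOF OF LEMMA 1

We use the following facts about complex interpolation between two norms on a finite-dimensional space (Bergh & Löfström, 1976, Chapters 4 and 5). All identifications are isometric.

- **(F1)** $\|K\|_{[\theta]}\le\|K\|_{[0]}^{1-\theta}\|K\|_{[1]}^\theta$.
- **(F2)** The dual of the interpolated norm is the interpolation of the dual norms.
- **(F3)** Interpolating between the norms $[0]$ and $[\theta]$ with parameter $t$ gives the norm $[t\theta]$.
- **(F4)** A linear map that is contractive at both endpoints is contractive at $\theta$. Interpolating between $L^\infty$ and $L^2$ gives $L^{2/\theta}$.

We first record three consequences.

Multiplying rows by scalars of modulus at most one does not increase $\|K\|_{[\theta]}$, by (F4). Neither does taking the real part, because $H$ is real and $F(\zeta)$ may be averaged with $\overline{F(\bar\zeta)}$.

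Since $\|K\|_{[0]}\le\sqrt N\|K\|_{[1]}$, the three-lines theorem applied to each entry gives

$$\|K\|_{[0]}\le N^{\theta/2}\|K\|_{[\theta]}. \tag{6}$$

Finally, for each $t>0$, every real template $G$ splits into real templates $E$ and $K$ with

$$G=E+K,\qquad\|E\|_{[0]}+t\|K\|_{[1]}\le t^\theta\|G\|_{[\theta]}. \tag{7}$$

Indeed, the minimum of the left side over complex splittings is a norm of $G$. Its dual unit ball consists of the functionals $\phi$ with $\|\phi\|_{[0]}^*\le1$ and $\|\phi\|_{[1]}^*\le t$. By (F1) and (F2), these satisfy $\|\phi\|^*_{[\theta]}\le t^\theta$. Taking real parts proves (7).

*Part (a).* Let $\phi_\tau(K)=\sum_a\tau_aK_{aa}$, so that $C_\theta(H,\tau)=\frac2\theta\log\|\phi_\tau\|^*_{[\theta]}$. A peaked template $P$ shows that $\|\phi_\tau\|_{[0]}^*=1$. By (F1)–(F3),

$$\|\phi_\tau\|^*_{[t\theta]}\le\big(\|\phi_\tau\|^*_{[\theta]}\big)^t\qquad(0<t<1),$$

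which is the monotonicity. Testing with $P$ and using (F1) gives $C_\theta(H,\tau)\ge-2\log\|P\|_{[1]}>0$. The upper bound follows from (6).

*Part (b).* The template space of $H\otimes H'$ is the tensor product of the two template spaces. Both endpoint norms are multiplicative on Kronecker products. Taking products of analytic functions therefore proves the first claim.

By Hahn–Banach, a functional on templates extends to all matrices with the same $[j]$-dual norm, for either $j\in\{0,1\}$. If the extension has coefficient matrix $L$, its norm is

$$\sum_{a,b}|L_{ab}|\quad(j=0),\qquad\sqrt N\sum_b\|L_{\cdot b}\|_2\quad(j=1).$$

Both expressions are multiplicative. Hence $\|\phi\otimes\phi'\|_{[j]}^*\le\|\phi\|_{[j]}^*\|\phi'\|_{[j]}^*$. By (F2) and products of analytic functions, the same holds at $\theta$. This proves "$\le$" in the additivity formula. Testing on $K\otimes K'$ proves "$\ge$". ∎

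## B PROOFS OF LEMMAS 2 AND 3

*Proof of Lemma 2.* The rows of $K$ lie in the row space, and $|K_{nm}|\le1$. The variables $\chi_n/\sqrt\rho$ are orthonormal, so Bessel's inequality gives

$$\rho\sum_nK_{nm}^2\le\mathbb Ez_m^2\le1.$$

Thus $\|K\|_{[1]}^2\le1/s$, and (F1) finishes the proof. ∎

*Proof of Lemma 3.* We first choose a real template $K$ with $\|K\|_{[\theta]}\le1$. For (a), Definition 2 allows us to take $\operatorname{avg}_aK_{aa}=e^{\theta C_\theta(H)/2}$. For (b), the minimax theorem gives

$$\max_{\|K\|_{[\theta]}\le1}\min_a\operatorname{Re}K_{aa}=\min_\tau e^{\theta C_\theta(H,\tau)/2}\ge e^{\theta C_*(H)/2},$$

and we take the real part of a maximizer.

In both cases the diagonal has mean at least one. By (6), all entries have modulus at most $1+\theta N$. With $c_1=N_0^2$, it follows that

$$|K_{aa}-1|\le c_1\theta,\qquad|K_{ab}|\le1+c_1\theta.$$

Let $P$ be a peaked template with off-diagonal moduli at most $1-\gamma$. For small $\theta$, put $\beta=3c_1\theta/\gamma<1$ and $K'=(1-\beta)K+\beta P$. Since $\|P\|_{[\theta]}\le1$, we have $\|K'\|_{[\theta]}\le1$.

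The diagonal entries $d_a$ of $K'$ lie within $c_1\theta$ of one. Its off-diagonal moduli are at most $1+c_1\theta-\beta\gamma=1-2c_1\theta$. Therefore $Q=\operatorname{diag}(d)^{-1}K'$ is peaked, with $\mu=(1-2c_1\theta)/(1-c_1\theta)$. Also, $d_a-1=(1-\beta)(K_{aa}-1)$, so

$$\log d_a=K_{aa}-1+O(\theta^2),$$

with a constant depending only on $N_0$ and $\gamma$. Take $\theta$ so small that this error is at most $\theta\varepsilon/4$. The inequality $e^u-1\ge u$ now proves (a).

In case (b) we obtain $\|Q\|_{[\theta]}\le1/\min_ad_a\le\exp(-\frac\theta2(C_*(H)-\varepsilon/2))$. It remains to arrange the rank. The template $G_{ab}=h_a^\top h_b/\|h_a\|_2^2$ has unit diagonal and rank $M$. Hence $(1-t)Q+tG$ has rank $M$ for all but finitely many $t$. A sufficiently small such $t>0$ proves (b). ∎

## C PROOFS OF THEOREM 1 AND COROLLARY 1

We first establish two auxiliary lemmas. Given a radius $r$ and a matrix $K$, let $K^{\rm near}$ keep the entries with $\operatorname{dist}(n,m)\le r$, and let $K^{\rm far}=K-K^{\rm near}$. Define

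$$Z(K)=\sup\Big\{\sum_{n\in S}|(K^{\rm near}v)_n|:\ \bar Hv=0,\ \|v\|_1\le1\Big\}.$$

**Lemma 4.** *Let $K$ be a real template of $\bar H$ with $\|K\|_{[0]}\le2$. Put $b=\|K^{\rm far}\|_{[0]}$ and $\Lambda=\log(2\bar N)$. Then*

$$\mathbb EZ(K)\le2\rho B(r)+3\|K\|_{[1]}\sqrt{s\Lambda}+b\Lambda,\qquad\operatorname{Var}Z(K)\le b\,\mathbb EZ(K).$$

*Proof.* For $v$ as in the supremum, $Kv=0$. Thus

$$u:=K^{\rm near}v=-K^{\rm far}v.$$

The first expression gives $\|u\|_1\le2B(r)$, and the second gives $\|u\|_\infty\le b$.

Let $\delta_n=1_{\{n\in S\}}$ and let $\sigma_n$ be independent uniform signs. We use symmetrization, followed by the contraction inequality $\mathbb E\sup_t\sum_n\sigma_n|t_n|\le\mathbb E\sup_t\sum_n\sigma_nt_n$ (Boucheron et al., 2013, Chapter 11):

$$\begin{aligned}\mathbb EZ(K)&\le2\rho B(r)+2\,\mathbb E\sup_v\sum_n\sigma_n\delta_n|u_n|\\&\le2\rho B(r)+2\,\mathbb E\max_m\Big|\sum_n\sigma_n\delta_nK^{\rm far}_{nm}\Big|.\end{aligned}$$

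Each inner sum has independent centered terms bounded by $b$, and variance at most $V=s\|K\|_{[1]}^2$. Bernstein's maximal inequality bounds the expected maximum by $\sqrt{2V\Lambda}+b\Lambda/3$ (Boucheron et al., 2013, Chapter 2). This proves the first claim.

Write $Z=Z(K)$, and let $Z_n$ be its value after deleting $n$ from $S$. For a maximizing $u$ we have $0\le Z-Z_n\le\delta_n|u_n|\le b$. Hence $\sum_n(Z-Z_n)^2\le bZ$. The Efron–Stein inequality, $\operatorname{Var}Z\le\sum_n\mathbb E(Z-Z_n)^2$, proves the second claim. ∎

For a set $\mathcal G$ of indices, let $Q_{\mathcal G}$ denote $Q$ with its rows outside $\mathcal G$ set to zero. We repeatedly use that $B(\lceil\delta I\rceil)\le e^{\omega(\delta)I}$ for large $I$, where $\omega(\delta)\to0$ as $\delta\to0$ for fixed $N_0$.

**Lemma 5.** *Fix $N_0,\varepsilon>0$ and $\theta,\mu\in(0,1)$. Let $\bar Q$ be a Kronecker product of peaked templates of the factors, with off-diagonal moduli at most $\mu$. Suppose that*

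$$\|\bar Q_{\mathcal G}\|_{[\theta]}\le(se^{\varepsilon I})^{-\theta/2},\qquad\rho\le e^{-\varepsilon I}.$$

*For every sufficiently small $\delta>0$ there is $c>0$ such that, with $r=\lceil\delta I\rceil$, we have $\mathbb EZ(\bar Q_{\mathcal G})\le e^{-cI}$ for all large $I$. The constants depend only on the fixed parameters and $\delta$.*

*Proof.* Apply (7) to $\bar Q_{\mathcal G}$ with $t=\sqrt s\,e^{\varepsilon I/4}$. We obtain $\bar Q_{\mathcal G}=E+K$ with

$$\|E\|_{[0]}\le e^{-\theta\varepsilon I/4},\qquad\sqrt s\,\|K\|_{[1]}\le e^{-\varepsilon I/4}.$$

Since $|\bar Q_{nm}|\le\mu^{\operatorname{dist}(n,m)}$, we have $\|K\|_{[0]}\le2$ and $\|K^{\rm far}\|_{[0]}\le\mu^r+\|E\|_{[0]}$. Also,

$$Z(\bar Q_{\mathcal G})\le Z(K)+B(r)\|E\|_{[0]}.$$

Choose $\delta$ with $\omega(\delta)<\theta\varepsilon/4$ and apply Lemma 4. Since $\Lambda=O(I)$, every term is exponentially small. ∎

*Proof of Theorem 1(i).* Apply Lemma 3(a) to every factor, with accuracy $\varepsilon/4$ and the common $\theta,\mu$. We prove the conclusion under the weaker hypothesis

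$$\log s\le\sum_iC_\theta(H_i)-\varepsilon I. \tag{8}$$

By Lemma 1(a), this hypothesis implies $\rho\le e^{-\varepsilon I}$.

Let $\bar Q$ and $\bar d$ be the Kronecker products of the resulting templates and weight vectors. Lemma 1(b) gives $\|\operatorname{diag}(\bar d)\bar Q\|_{[\theta]}\le1$. Define

$$\mathcal G=\Big\{n:\ \log\bar d_n\ge\frac\theta2\Big(\sum_iC_\theta(H_i)-\frac{\varepsilon I}2\Big)\Big\}.$$

For uniform $n$, the quantity $\log\bar d_n$ is a sum of independent bounded variables. Its mean exceeds the cutoff by at least $\theta\varepsilon I/8$. By Hoeffding's inequality, $|\mathcal G^c|/\bar N$ is exponentially small. Rescaling rows gives

$$\|\bar Q_{\mathcal G}\|_{[\theta]}\le(se^{\varepsilon I/2})^{-\theta/2}.$$

Fix $\delta$ small enough for Lemma 5 and so that $\rho B(2r)$ is exponentially small. By Markov's inequality, $Z(\bar Q_{\mathcal G})\le(1-\mu)/4$ except with exponentially small probability.

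Let $S_0$ consist of the points of $S\cap\mathcal G$ with no other point of $S$ within distance $2r$. Then

$$\mathbb E|S\setminus S_0|\le s\big(|\mathcal G^c|/\bar N+\rho B(2r)\big),$$

so Markov's inequality gives the stated bound on $|S\setminus S_0|$.

For a null vector $v$ and $n\in S_0$,

$$|v_n|\le|(\bar Q^{\rm near}v)_n|+\mu\sum_{0<\operatorname{dist}(n,m)\le r}|v_m|.$$

These punctured balls are disjoint and avoid $S_0$. Summing gives

$$\|v_{S_0}\|_1\le\mu\|v_{S_0^c}\|_1+\frac{1-\mu}4\|v\|_1. \tag{9}$$

Thus (3) holds on $S_0$ with margin $(1-\mu)/2$, and (4) follows with $A=8/(1-\mu)$.

For a random signal, the conditional mean of $\|x_{S_0^c}\|_1$ given $S$ is at most $|S\setminus S_0|$. Also, $\|x\|_1/s$ converges in probability to a positive constant as $s\to\infty$. The relative error therefore tends to zero. ∎

*Proof of Theorem 1(ii).* By linear programming duality, $\|\hat x\|_1=\langle z,x\rangle$ for some row-space vector $z$ with $\|z\|_\infty\le1$. Choose $z$ measurably among the vertices of this polytope. Apply Lemma 2 with $\chi=x$. The resulting template has average diagonal entry $\mathbb E\|\hat x\|_1/s$. Definition 2 and Lemma 1(b) now give (5).

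It remains to choose $\theta$ uniformly over the factors. Take the $\theta$ from the proof of (i), with $\varepsilon/2$ in place of $\varepsilon$. We claim that

$$C_\theta(H)\le C(H)+\varepsilon/2$$

for every factor in the class. Otherwise, choose $R$ with $C(H)<R<C_\theta(H)-\varepsilon/2$, and consider $H^{\otimes I}$ with $s=e^{RI}$. By (8), the relative error tends to zero. On the other hand, (5) at a parameter $\theta'$ with $C_{\theta'}(H)<R$ gives $\|\hat x\|_1/\|x\|_1\to0$. The relative error then tends to one, a contradiction.

The claim and (5) give $\mathbb E\|\hat x\|_1\le se^{-\theta\varepsilon I/4}$ under the hypothesis of (ii). ∎

*Proof of Corollary 1.* The template $K=\bar H^\top\bar H$ is a product of peaked templates with $\mu=1-\gamma$. Tightness gives $\|K\|_{[1]}^2=1/\bar M$. Also, $\rho\le(1-1/N_0)^I$.

For small $\delta$ and $r=\lceil\delta I\rceil$, Lemma 4 gives $\mathbb EZ(K)\le\gamma/8+o(1)$, with exponentially small variance. Hence $Z(K)\le\gamma/4$ except with exponentially small probability. The derivation of (9) applies with $\mathcal G$ equal to the full index set.

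For noisy data, let $w=(\bar M/\bar N)\bar H^\top e$. Then $\bar Hw=e$ and $\|w\|_1\le\sqrt{\bar M}\|e\|_2$. Apply (4) to $x+w$. ∎

## D PROOF OF THEOREM 2

Write $k=k(H)$. We need certificates for small clusters whose margins do not depend on $I$.

**Lemma 6.** *Let $Q$ be a peaked template of rank $M$. There are $\gamma',L,A'>0$ with the following property. For every $I$, every $T\subset[N]^I$ with $|T|<k$, and all signs $\sigma$ on $T$, there is a vector*

$$z=\sum_{\operatorname{dist}(n,T)\le L}\alpha_n(Q^{\otimes I})_{n,\cdot},\qquad\sum_n|\alpha_n|\le A',$$

*such that $\sigma_mz_m\ge1$ on $T$ and $|z_m|\le1-\gamma'$ off $T$.*

*Proof.* Let $\mu\in(0,1)$ bound the off-diagonal moduli of $Q$. For each $j\ge0$, choose $g_j\in(0,1-\mu]$ such that every signed set of fewer than $k$ points has a certificate with margin $g_j$ in each of the first $j$ powers of $H$. This is possible by the definition of $k$. Fix these finitely many certificates.

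Set $L_0=0$. Given $L_i$, put $\gamma_i=g_{kL_i}$ and choose an integer $L_{i+1}>L_i$ with

$$k\mu^{L_{i+1}/2-kL_i}\le\gamma_i/4.$$

Partition $T$ into the components obtained by joining points at distance at most $L_i$. These partitions coarsen as $i$ increases. Hence, for some $i\le k-2$, the partitions at scales $L_i$ and $L_{i+1}$ coincide. Fix this $i$.

For a block $U$, let $J$ be the set of modes on which its points do not all agree. Then $|J|\le kL_i$. Choose $n\in U$, and let $w$ be the fixed certificate for the signed restriction of $U$ to $J$. If $J$ is empty, take $w=\sigma_n$. Define

$$z^U_m=w(m_J)\prod_{j\notin J}Q_{n_jm_j}.$$

This vector equals $\sigma$ on $U$ and has modulus at most $1-\gamma_i$ elsewhere. It also satisfies $|z^U_m|\le\mu^{\operatorname{dist}(m,U)-kL_i}$.

Distinct blocks are more than $L_{i+1}$ apart. At any $m$, at most one block is within distance $L_{i+1}/2$, and the others contribute at most $\gamma_i/4$ in total. Thus

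$$z=(1-\gamma_i/4)^{-1}\sum_Uz^U$$

satisfies the required inequalities with margin $\gamma_i/2$.

Since $Q$ has rank $M$, each $w$ is a linear combination of rows of $Q^{\otimes|J|}$. Therefore $z^U$ is a combination of rows of $Q^{\otimes I}$ indexed within distance $|J|$ of $U$. Only finitely many $i$ and $w$ occur, so the constants are independent of $I$. ∎

*Recovery for $R<R_{\rm ex}$.* Choose $\varepsilon>0$ with $R+2\varepsilon<C_*(H)$, and take $Q$ from Lemma 3(b). Let $\mu<1$ bound its off-diagonal moduli. Lemma 5 applies to $\bar Q=Q^{\otimes I}$ with $\mathcal G$ equal to the full index set.

Join points of $S$ at distance at most $4r$. A component with at least $k$ points forces $k$ points into a ball of radius $4kr$. This has probability at most

$$N^I\big(\rho B(4kr)\big)^k=e^{(kR-(k-1)\log N)I}B(4kr)^k,$$

which tends to zero for small $\delta$.

Let $S^+$ be the set of points within distance $L$ of $S$. Identifying $[N]$ with $\mathbb Z_N$, this set is a union of polynomially many translates of $S$, each having the law of $S$. By Lemma 5 and Markov's inequality, with probability tending to one,

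$$\sum_{n\in S^+}|(\bar Q^{\rm near}v)_n|\le o(1)\|v\|_1\quad\text{for all null vectors }v. \tag{10}$$

Work on these events and fix a null vector $v$. Apply Lemma 6 to each component $T$, using the signs of $v$ and an arbitrary sign at zeros. Replace each row of $\bar Q$ in the resulting vector by the corresponding row of $\bar Q^{\rm near}$. This changes each entry by at most $A'\mu^r$.

For large $I$, the truncated vector is supported within distance $r+L\le2r$ of $T$. These neighborhoods are disjoint for different components. Pairing the sum of the truncated vectors with $v$ and using (10) gives

$$(1-A'\mu^r)\|v_S\|_1-(1-\gamma'+A'\mu^r)\|v_{S^c}\|_1\le o(1)\|v\|_1.$$

Thus (3) holds on $S$ for large $I$.

*Failure for $R>(1-1/k)\log N$.* Choose $J$ and a vector $u$ with $k$ nonzeros that is not uniquely recovered from $H^{\otimes J}$. By convexity, some nonzero null vector $v$ satisfies

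$$\langle\operatorname{sgn}u,v\rangle+\|v_{(\operatorname{supp}u)^c}\|_1\le0.$$

Fixing the other $I-J$ modes partitions the indices into $N^{I-J}$ slices. Independently, each has the sign pattern of $u$ with probability $(\rho/2)^k(1-\rho)^{N^J-k}$. Since $N^I\rho^k\to\infty$ and $\rho\to0$, some slice has this pattern with probability tending to one. Adding a small positive multiple of $v$ in that slice preserves $y$ and does not increase the $\ell_1$ norm.

*Failure for $R>C_*(H)$.* Choose $\tau,\theta,\varepsilon$ with $C_\theta(H,\tau)\le R-2\varepsilon$, and put $\bar\tau=\tau^{\otimes I}$. By Lemma 1(b), every template of $\bar H$ satisfies

$$\Big|\sum_n\bar\tau_nK_{nn}\Big|\le s^{\theta/2}e^{-\theta\varepsilon I}\|K\|_{[\theta]}. \tag{11}$$

Let $\mathcal E$ be the event that $x$ is a minimizer. On $\mathcal E$, a dual maximizer $z$ equals $\operatorname{sgn}x$ on $S$. Set $z=0$ off $\mathcal E$, and apply Lemma 2 with $\chi=\operatorname{sgn}x$. By (11),

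$$\mathbb E[Y1_{\mathcal E}]\le e^{-\theta\varepsilon I},\qquad\text{where }Y=\rho^{-1}\sum_{n\in S}\bar\tau_n.$$

It remains to show that $Y$ is rarely small. The set $\mathcal L=\{n:\bar\tau_n>\rho e^{-\varepsilon I}\}$ has density at most $e^{\varepsilon I}/s$. Restricting a peaked template to the rows in $\mathcal L$ gives a template with $[\theta]$-norm at most $(e^{\varepsilon I}/s)^{\theta/2}$, by (F1). Hence (11) yields $\bar\tau(\mathcal L)\le e^{-\theta\varepsilon I/2}$.

The contribution to $Y$ from $\mathcal L^c$ therefore has mean $1-o(1)$ and variance at most $e^{-\varepsilon I}$. So $\mathbb P(Y<1/2)\to0$, and

$$\mathbb P(\mathcal E)\le2e^{-\theta\varepsilon I}+\mathbb P(Y<1/2)\to0.\qquad∎$$

## E PROOFS OF PROPOSITION 1 AND THEOREM 3

*Proof of Proposition 1.* (a) By Cauchy–Schwarz, every row-space vector satisfies $|z_a|^2\le\kappa_a\sum_b\pi_b|z_b|^2$. Let $F$ be an analytic template family whose boundary norms are at most one, and put

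$$g(\zeta)=\operatorname{avg}_a\kappa_a^{-\zeta/2}F_{aa}(\zeta).$$

On the left boundary $|g|\le1$. On the right boundary,

$$|g|^2\le\operatorname{avg}_a\sum_b\pi_b|F_{ab}|^2\le1.$$

By the three-lines theorem, $|g(\theta)|\le1$. Applied to the template in Lemma 3(a), this gives $\operatorname{avg}_a\kappa_a^{-\theta/2}d_a\le1$. The arithmetic–geometric mean inequality then gives $C(H)-\varepsilon\le\operatorname{avg}_a\log\kappa_a$. Let $\varepsilon\to0$.

(b) The family $F(\zeta)=\operatorname{diag}(N\ell)^{\zeta/2}K$ has boundary norms at most one. Jensen's inequality gives $C_\theta(H,\tau)\ge\sum_a\tau_a\log(N\ell_a)$ for every $\tau$, which implies both claims.

(c) Differentiate the objective along the segment from $\pi$ to the point mass at $b$. Minimality gives

$$\operatorname{avg}_a\frac{(h_a^\top\Sigma_\pi^{-1}h_b)^2}{\kappa_a}\le1.$$

Now apply (b) with $K_{ab}=h_a^\top\Sigma_\pi^{-1}h_b/\kappa_a$ and $\ell_a=\kappa_a/N$.

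(d) Uniform $\pi$ gives $\kappa_a=N\lambda_a$. Strict concavity of the logarithm proves the bounds and the necessity of equal scores. If the scores are equal, apply (b) with $K=(N/M)H^\top(HH^\top)^{-1}H$ and $\ell_a=M/N$. ∎

*Proof of Theorem 3(i).* For positive weights $w$, put $\Sigma=\sum_aw_ah_ah_a^\top$ and $\ell_a=w_ah_a^\top\Sigma^{-1}h_a$. By the Cauchy–Binet formula, $\ell$ is the mean indicator vector of a random column basis $\mathcal B$, drawn with probability proportional to

$$\det(H_{\mathcal B})^2\prod_{a\in\mathcal B}w_a.$$

The means of this exponential family are exactly the relative interior of $\mathcal P(H)$ (Barthe, 1998). In particular, the leverage vector of every $HD$ lies in $\mathcal P(H)$. Proposition 1(d) then gives $C(HD)\le C_{\max}(H)$.

Conversely, given $w$, set $D_{aa}=(h_a^\top\Sigma^{-1}h_a)^{-1/2}$ and $u_a=D_{aa}\Sigma^{-1/2}h_a$. These are pairwise nonparallel unit vectors with $\sum_a\ell_au_au_a^\top=\mathrm{Id}$. Thus $K_{ab}=u_a^\top u_b$ is a peaked template of $HD$, and $\sum_a\ell_aK_{ab}^2=1$. Proposition 1(b) gives $C(HD)\ge\operatorname{avg}_a\log(N\ell_a)$. Let $\ell$ approach a maximizer.

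If any $M$ columns are independent, the constant vector $\ell_a=M/N$ lies in the relative interior. It gives capacity $\log M$. ∎

*Proof of Theorem 3(ii).* Column scaling changes no ranks, so we ignore $D$. Let $\ell^*$ attain $C_{\max}(H)$. Its entries are positive, since every column belongs to a basis. Put $c_a=1/(N\ell_a^*)$. First-order optimality gives $\sum_{a\in\mathcal B}c_a\le1$ for every column basis $\mathcal B$.

Choose $\mathcal B$ greedily in decreasing order of $c_a$. Then each $h_a$ lies in the span of the $h_b$ with $b\in\mathcal B$ and $c_b\ge c_a$. Write $\bar c_n=\prod_ic_{n_i}$. The columns of $\bar H$ with $\bar c_n\ge t$ therefore lie in the span of those indexed by

$$\{m\in\mathcal B^I:\bar c_m\ge t\}.$$

This set has at most $1/t$ elements, because $\sum_{m\in\mathcal B^I}\bar c_m\le1$.

Take $t=e^{-(C_{\max}(H)+\varepsilon)I}$ with $C_{\max}(H)+\varepsilon<R$. Since $\operatorname{avg}_a\log c_a=-C_{\max}(H)$, a uniform index has $\bar c_n\ge t$ with probability $1-o(1)$. Hence

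$$\mathbb E\operatorname{rank}\bar H_S\le1/t+o(s)=o(s).$$

Given $S$, the minimum mean squared error for standard Gaussian amplitudes is $|S|-\operatorname{rank}\bar H_S$. Since $\mathbb E\|x\|_2^2=s$, the claim follows. ∎

## F PROOF OF PROPOSITION 2

*Admissibility.* For $a\le M$, row $a$ of $W_\eta$ is a certificate when $\eta$ is small. For $a>M$, the vertex assumption provides $g$ with $g^\top W_a=0$ and $g^\top W_b<0$ for all other $b>M$. Then $W_\eta^\top(\mathbf 1+tg)/(1+\eta)$ is a certificate for small $t>0$.

*Lower bound.* Let $w_a\in\{1,1+\eta\}$ be the scale of column $a$. Define

$$G_{aj}(\zeta)=w_a^{-1}(W_{ja}/q_j)^{\zeta/2},\qquad F(\zeta)=(1+\eta)^{-\zeta}G(\zeta)W_\eta,$$

with $G_{aj}=0$ when $W_{ja}=0$.

On the left boundary, $|F_{ab}|=(W_\eta)_{ab}\le1$ for $a\le M$, and $|F_{ab}|\le w_b/w_a\le1$ for $a>M$. On the right boundary, $\operatorname{avg}_a|G_{aj}|^2\le1$ for every $j$, so the triangle inequality gives $\|F\|_{[1]}\le1$. By Jensen's inequality,

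$$\operatorname{avg}_aF_{aa}(\theta)=(1+\eta)^{-\theta}\operatorname{avg}_a\sum_jW_{ja}(W_{ja}/q_j)^{\theta/2}\ge(1+\eta)^{-\theta}e^{\theta\mathcal I(W)/2}.$$

Thus $C(W_\eta)\ge\mathcal I(W)-2\log(1+\eta)$.

*Upper bound.* Every template satisfies $K_{aa}=w_a\sum_{j\le M}K_{aj}W_{ja}$. If $\|K\|_{[\theta]}\le1$, then (F4) gives $\operatorname{avg}_a|K_{aj}|^{2/\theta}\le1$ for each $j$. Apply Hölder's inequality with the measure $q_j/N$ on pairs $(a,j)$ and the conjugate exponent $p=2/(2-\theta)$. This gives

$$C(W_\eta)\le\frac2\theta\log(1+\eta)+\frac1{p-1}\log\operatorname{avg}_a\sum_jq_j(W_{ja}/q_j)^p.$$

Letting first $\eta\to0$ and then $\theta\to0$, the right side tends to $\mathcal I(W)$. ∎

*Remark:* For this family, $\Sigma_\pi\preceq(1+\eta)^2\operatorname{diag}(W\pi)$. Every bound in Proposition 1(a) is therefore at least

$$\min_{q'}\operatorname{avg}_a\log\sum_j\frac{W_{ja}^2}{q'_j}-2\log(1+\eta),$$

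where $q'$ ranges over probability vectors. By Jensen's inequality, the minimum strictly exceeds $\mathcal I(W)$ unless $W_{ja}/q_j$ is constant on the support of each column. For example, it is strictly larger when $M=2$ and the remaining columns are $(\frac34,\frac14)^\top$ and $(\frac14,\frac34)^\top$. For that matrix and small $\eta$, no choice of $\pi$ makes Proposition 1(a) an equality.
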